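# The Price of a Critic in Actor Critic Learning - Tight Bounds and Neural Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic is added to a policy gradient method in order to reduce variance. We show that it can have the opposite effect, even when it represents the value function exactly. For the batch algorithm of Di Castro, Volkinshtein and Meir, with $n$ table entries and mean cycle length $L$, the asymptotic variance at a nondegenerate optimum can exceed that of the actor only method by a factor of order $\min(n,L)$, whatever the critic's gains. We prove that this order is the worst possible when cycles end at a constant rate and the temporal difference noise is uniform. In the same setting, a table updated at every visit loses a factor of at most 4, every other fixed weighting of the visits can lose a factor of order $n$, and the worst case for linear TD($\lambda$) critics is determined exactly. All lower bounds use an actor with two binary neurons.

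## 1 Introduction

Di Castro, Volkinshtein and Meir [4] proposed an actor-critic (AC) algorithm in which one temporal difference (TD) signal drives both components on a single time scale. Their starting point was the actor only method of [12], which estimates values anew in each regenerative cycle. They retain the estimates in a lookup table, with the stated aim of lowering the variance. The algorithm was extended to online linear TD($\lambda$) critics in [3]. Later analyses of single time scale methods replaced convergence to a neighborhood by sample complexities $\tilde O(\epsilon^{-2})$ for finding stationary points [2, 14]. Actor only methods have the same dependence on $\epsilon$, so these results do not tell us whether the critic helps.

Several works bear on this question. Konda [11] compared the convergence rates of episodic AC and actor only methods, for critics whose features are derived from the actor. Value functions were studied as control variates in [7], and an exact one may remove no variance at all [18]. In [8], approximating action values was found to slow gradient estimation by a factor depending on the numbers of actions and basis functions. The efficiency bound for policy gradients appears in [9]. For a fixed policy, Cheikhi and Russo [1] showed that TD can estimate value differences far more accurately than Monte Carlo methods. Among the latter, the classical comparison [16] favors first visit estimates, which in the long run have the smaller mean squared error at each state. The critic of [4] is of this kind.

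Here we ask how much worse a learned critic can be than no critic. Its errors persist over many cycles and accumulate in the actor. We measure this noise relative to its actor only counterpart by a ratio $\kappa$, the *price* of the critic. For cycles which continue with probability $\rho=1-1/L$ at each step, and features which span the value function, we obtain the following bounds.

| Critic | Upper bound on $\kappa$ | Value of $\kappa$ in our examples |
|---|---|---|
| First visit table [4] | $\min(2n,4L)$ | at least $\min(n-3,L-1)/20$ |
| Every visit table | $4$ | $1$ |
| Any other visit weighting | not studied | $\Omega(n)$, with $L$ of order $n$ |
| Linear TD($\lambda$) | $1/(1-\rho\lambda^2)$ | arbitrarily close to the bound |

Thus the convergence theorem of [4] cannot be strengthened to a guarantee of variance reduction, or even of a bounded loss. The ranking of [16] is also reversed, in the worst case, once the estimates drive an actor. We know of no earlier matching bounds on this ratio.

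## 2 The Variance of a Temporal Difference Based Actor

### 2.1 Problem Formulation

Consider a finite Markov Decision Process (MDP) with $n+1$ states, rewards $r(x)$, and a positive policy $\mu(u|x,\theta)$ which is smooth in $\theta\in\mathbb R^K$. The induced chains are irreducible and aperiodic, with average reward $\eta(\theta)$. A *cycle* $x_0,\dots,x_T$ starts at a fixed state $x^*$ and ends at the first return to it. We set $L=\mathrm E T$, and write $\sum_k$ for a sum over $0\le k<T$.

Let $h(x|\theta)$ be the differential value function, normalized by $h(x^*|\theta)=0$, and define
$$\psi_k=\nabla\log\mu(u_k|x_k,\theta),\qquad d_k=r(x_k)-\eta+h(x_{k+1})-h(x_k),\qquad z_k=\sum_{j<k}\psi_j .$$
Both $\psi_k$ and $d_k$ have mean zero given the history up to $x_k$.

A critic is specified by linearly independent features $\phi(x)$, with $\phi(x^*)=0$, and by eligibility vectors $e_k$. We treat two families.

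- **Tables.** The features are the indicators of the $n$ states other than $x^*$. If $\nu_k(x)$ counts the visits to $x$ up to time $k$, then $e_k(x)=W(\nu_k(x))$. Here $W(j)=\omega_1+\dots+\omega_j$, with $\omega_1=1$ and $\omega_j\in[0,1]$, so the return following the $j$-th visit has weight $\omega_j$. The *first visit* table has $W(j)=\min(j,1)$, and the *every visit* table has $W(j)=j$.
- **Linear TD($\lambda$).** The features are arbitrary, $\lambda\in[0,1]$, $e_0=0$, and $e_k=\lambda e_{k-1}+\phi(x_k)$.

---

**Algorithm 1** Batch actor-critic with gains $\Gamma_h,\Gamma_\eta>0$ and offset $f$

At the end of cycle $m$, set $\tilde d_k=r(x_k)-\tilde\eta_m+w_m^\top(\phi(x_{k+1})-\phi(x_k))$.

1. **Critic:** $w_{m+1}=w_m+\gamma_m\Gamma_h\sum_k e_k\tilde d_k$ and $\tilde\eta_{m+1}=\tilde\eta_m+\gamma_m\Gamma_\eta\sum_k(r(x_k)-\tilde\eta_m)$.
2. **Actor:** $\theta_{m+1}=\theta_m+\gamma_m\sum_k\psi_k(\tilde d_k+f(x_k))$.
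3. Project onto a box which has the equilibrium under study in its interior.

---

With the first visit table this is the algorithm of [4]. The *actor only* method keeps $\tilde\eta$, discards $w$, and uses the actor increment
$$\sum_k\psi_k\Big(\sum_{j=k}^{T-1}(r(x_j)-\tilde\eta_m)-B(x_k)\Big).$$
The baseline $B=0$ gives the regenerative method of [12]. We call $B=h(\cdot|\theta^*)$ the exact baseline, where $\theta^*$ is as follows.

**Assumption 2.1.** *At $\theta^*$ we have $\nabla\eta=0$ and $\nabla^2\eta\prec0$. For $\theta$ near $\theta^*$ we have $h(\cdot|\theta)=w(\theta)^\top\phi$. The matrix $A$ in (1) is invertible.*

The equilibrium is $(\theta^*,w(\theta^*),\eta(\theta^*))$. Unless stated otherwise, all quantities are evaluated there. Define
$$A=\mathrm E\sum_k e_k(\phi(x_k)-\phi(x_{k+1}))^\top,\qquad D=\mathrm E\sum_k\phi(x_{k+1})\psi_k^\top,\qquad y_k=D^\top A^{-1}e_k, \tag{1}$$
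and $\bar y=\mathrm E\sum_k y_k/L$. We call $y$ the *effective trace*.

We use the central limit theorem of [15], in the conditional form of [5].

**Lemma 2.1.** *Let $\vartheta_{m+1}=\vartheta_m+\gamma_m\Gamma Z_{m+1}$, where the law of $Z_{m+1}$ given the past depends only on $\vartheta_m$. Suppose that, near $\vartheta^*$, this law has a $C^2$ mean, a continuous covariance and bounded third moments. At $\vartheta^*$ let the mean vanish, with Jacobian $J$, and let the covariance be $\Sigma\succ0$. Suppose that $\Gamma J$ is Hurwitz, and condition on the event $\vartheta_m\to\vartheta^*$, assumed to have positive probability.*

*If $\gamma_m\propto m^{-a}$ with $1/2<a<1$, the running average satisfies $\sqrt m(\bar\vartheta_m-\vartheta^*)\Rightarrow\mathcal N(0,J^{-1}\Sigma J^{-\top})$. If $\gamma_m=\gamma/m$ and $\gamma\Gamma J+\mathrm{Id}/2$ is Hurwitz, then $\sqrt m(\vartheta_m-\vartheta^*)$ has a normal limit whose covariance is at least as large.*

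By *asymptotic variance* we mean that of the averaged actor parameter.¹ Our lower bounds therefore also cover the last iterate in the second case of the lemma.

### 2.2 The effective trace and upper bounds on the price

The first result shows that a critic affects the actor as an eligibility trace would. It is an instance of the correction for a first stage estimate which is familiar in statistics [13].

**Theorem 2.2.** *Suppose that Assumption 2.1 and the conditions of Lemma 2.1 hold. The asymptotic covariance of the actor in Algorithm 1 is $(L\nabla^2\eta)^{-1}V(L\nabla^2\eta)^{-1}$, where*
$$V=\mathrm{Cov}\Big(\sum_k\psi_k(d_k+f(x_k))+\sum_k(y_k-\bar y)d_k\Big). \tag{2}$$
*It does not depend on the gains. For the actor only method the same formula holds with $y=z$ and $f=h-B$.*

The proof is in Section A of the supplementary material. The first sum in (2) would remain if the true TD signal were supplied. The second is the noise caused by estimating that signal.

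Both sums are linear in $\psi$, so we fix a direction in parameter space and treat $\psi$ as a scalar which is not identically zero. For processes $a,b$ let $\langle a,b\rangle=\mathrm E\sum_k a_kb_k$, with norm $\|\cdot\|$. The *price* of the critic is
$$\kappa=\|y-\bar y\|^2/\|z-\bar z\|^2 .$$
With $\sigma^2(x)=\mathrm E[d_k^2|x_k=x]$, the second sum in (2) has variance $\mathrm E\sum_k\sigma^2(x_k)(y_k-\bar y)^2$. Hence $\kappa$ is the ratio of the two methods' estimation variances, up to a factor $\max\sigma^2/\min\sigma^2$. Two further conditions turn it into an exact comparison of total variances.

**Assumption 2.2** (constant restart rate). *For some $\rho\in(0,1)$, $P(x^*|x,u)=1-\rho$ for all $x,u$.*

This is the usual regenerative form of a problem with discount factor $\rho$.

**Assumption 2.3** (uniform noise). *$\mathrm E[d_k^2|x_k,u_k]$ is a constant $\sigma^2>0$, and $\mathrm E[\psi_kd_k|x_k]=0$.*

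**Lemma 2.3.** *Under Assumption 2.2, $\bar z=0$ and $\|z\|^2=\rho L\|\psi\|^2$. If Assumption 2.3 also holds, then*
$$V=\mathrm E\sum_k\psi_k^2(d_k+f(x_k))^2+\sigma^2\kappa\|z\|^2. \tag{3}$$
*For $f=0$ this is exactly $1-\rho+\rho\kappa$ times the value for the actor only method with the exact baseline.*

The next two theorems do not need Assumption 2.3. Let
$$I=\mathrm E\sum_k\big(\partial_\theta\log P(x_{k+1}|x_k,\theta)\big)^2$$
be the Fisher information in the states of one cycle.

**Theorem 2.4.** *(i) In any MDP of Section 2.1, let $s(x)\ge0$ and $v(x)=\mathrm E[\sum_ks(x_k)\,|\,x_0=x]$. The first visit table satisfies*
$$\mathrm E\sum_k s(x_k)y_k^2\le2I\sum_{x\ne x^*}v(x).$$
*(ii) Under Assumption 2.2, the first visit table has $\kappa\le\min(2n,4L)$, and the every visit table has $\kappa\le4$.*

For $s(x)=\sigma^2(x)$, the quantity $v(x)$ is the variance of the differential return from $x$.

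**Theorem 2.5.** *Under Assumptions 2.1 and 2.2, every linear TD($\lambda$) critic has*
$$\kappa\le\frac1{1-\rho\lambda^2}.$$

In particular, TD(0) has price at most one for every admissible set of features. Theorems 2.4 and 2.5 are proved in Sections B and C.

## 3 Lower Bounds for an Actor with Two McCulloch-Pitts Neurons

Two binary neurons share a weight $\theta\in[-1,1]$ on a constant input, and fire independently with probability $1/(1+e^{-\theta})$.² At each step the environment moves to $x^*$ with probability $1-\rho$, and $r(x^*)=0$. Otherwise it moves to a state with reward $+1$ if exactly one neuron fired, and to a state with reward $-1$ if not. States may also carry *labels*, which influence neither the actor nor the rewards. We call any such MDP a *two neuron task*.

**Lemma 3.1.** *In a two neuron task, $\eta(\theta)=-\rho\tanh^2(\theta/2)$ and $h(\cdot|\theta)=r$. Take any critic of Section 2.1 whose features span $r$, any gains and any offset. Then Assumptions 2.1–2.3 hold at $\theta^*=0$, the matrix $\Gamma J$ is Hurwitz, and $\Sigma\succ0$.*

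*The asymptotic variance of Algorithm 1 is at least $2\kappa$, and equals $2\kappa+2/(L-1)$ when $f=0$. That of the actor only method with $B=0$ is at most 4 when $L\ge6$.*

All results of this section are proved in Section D.

**A table based critic**

Let the state record the last spike count. When both neurons fire, it also records a fresh uniform label from $\{1,\dots,q\}$. Thus $n=q+2$, and for fixed $\theta$ successive states are independent.

**Theorem 3.2.** *For $q\ge2$ and $\ell=(L-1)/4$, the first visit table has price*
$$\kappa=\frac{(q-1)\ell}{2q+4\ell}+\frac{q+\ell}{q+\ell+q\ell}\ \ge\ \frac{\min(n-3,L-1)}{20}$$
*in this task. Consequently, for $L\ge6$ and all $\Gamma_h,\Gamma_\eta,f$, the asymptotic variance of the algorithm of [4] is at least $\min(n-3,L-1)/40$ times that of the actor only method with $B=0$. In the same task the every visit table has $\kappa=1$, and TD(0) with table features has $\kappa=1/L$.*

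For $q\gg L\gg1$ and $f=0$, the three critics give asymptotic variances of about $L/4$, $2$ and $4/L$ respectively.

The cause is a mismatch in timing. The state with no spikes is first visited early in a cycle, whereas first visits to the labelled states are spread over a long period. Reward fluctuations during that period enter the two kinds of entries unequally, and the actor reads the difference as an advantage. Only equal weights on all visits avoid this effect.

**Theorem 3.3.** *Suppose that $\omega_j\ne1$ for some $j$. There are two neuron tasks with $n=3q+1$ and $L=8q+1$, not depending on $W$, in which the table with weighting $W$ satisfies $\liminf_{q\to\infty}\kappa/n>0$.*

Together with Theorem 2.4, this shows that the every visit rule is the only weighting with bounded price under Assumption 2.2.

**A linear critic**

TD(1) is the every visit rule with general features. Its price is no longer bounded by a constant.

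**Theorem 3.4.** *For all $\rho\in(0,1)$ and $\lambda\in[0,1]$ there are two neuron tasks and TD($\lambda$) critics with two features, one of which is $h$, whose price is arbitrarily close to $1/(1-\rho\lambda^2)$. For $\lambda=1$ there is such an example with seven states and $\kappa=L/2$.*

## 4 Discussion

Retaining value estimates across cycles can multiply the actor's asymptotic variance by a factor of order $\min(n,L)$, and tuning the gains does not help. The loss can be avoided within the architecture of [4]. Under a constant restart rate and uniform noise, and with $f=0$, updating the table at every visit limits the loss to a factor of 4. Under the same conditions, a TD(0) critic which represents the value function is never worse than the actor only method with the exact baseline. Both changes preserve the single time scale and the shared TD signal.

The results are local and asymptotic, and concern batch updates. The actor here keeps no trace of its own. Monte Carlo critics are also combined with short actor traces in the training of language models [17], and the price of that combination remains to be determined.

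## Footnotes

¹ On the event of convergence to an interior equilibrium, the projection acts only finitely often and does not affect the limit law. When $\Gamma J$ is Hurwitz, this event has positive probability if the iteration starts nearby with small steps.

² Outside $[-1,1]$ the firing probability can be continued smoothly so that it stays away from 0 and 1. The examples then satisfy Assumptions 2.1 and 2.2 of [4].

# Supplementary Material

## A Proofs of Theorem 2.2 and Lemma 2.3

**Theorem 2.2.** Let $Z=(Z_\theta,Z_w,Z_\eta)$ be the increments of Algorithm 1 without steps or gains, and let $F(\theta,w,\tilde\eta)$ be their mean. The regularity and moment conditions of Lemma 2.1 hold because $T$ has geometric tails and $|e_k|=O(k)$. Telescoping gives
$$\sum_{j=k}^{T-1}(r(x_j)-\eta)=h(x_k)+\sum_{j=k}^{T-1}d_j. \tag{4}$$
Hence, at any point $(\theta,w(\theta),\eta(\theta))$,
$$Z=\Big(\sum_k\psi_k(d_k+f(x_k)),\ \sum_ke_kd_k,\ \sum_kd_k\Big). \tag{5}$$
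The last two components have mean zero. By the policy gradient formula [4, Theorem 2.4],
$$F(\theta,w(\theta),\eta(\theta))=(L(\theta)\nabla\eta(\theta),0,0). \tag{6}$$

At the equilibrium, the block columns of $J$ corresponding to $w$ and $\tilde\eta$ are
$$\partial_wF=(D^\top,-A,0),\qquad \partial_{\tilde\eta}F=\Big(0,-\mathrm E\sum_ke_k,-L\Big).$$
Both are annihilated by the block row $\Lambda=[\mathrm{Id},\ D^\top A^{-1},\ -\bar y]$. Differentiating (6) at $\theta^*$ therefore gives $\Lambda J=[L\nabla^2\eta,0,0]$. So the first block row of $J^{-1}$ is $(L\nabla^2\eta)^{-1}\Lambda$. By (5), $\Lambda Z$ is the random vector in (2), and Lemma 2.1 gives the claim.

For the actor only method, (4) turns the actor increment at $\tilde\eta=\eta(\theta)$ into
$$\sum_k\psi_k(d_k+h(x_k)-B(x_k))+\sum_kz_kd_k .$$
Its mean is again $L(\theta)\nabla\eta(\theta)$. The derivative of the mean increment in $\tilde\eta$ is $-\mathrm E\sum_k(z_k+\psi_k)=-L\bar z$. The same argument applies with $\Lambda=[\mathrm{Id},-\bar z]$. ∎

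**Lemma 2.3.** Under Assumption 2.2, a cycle can be generated by running the chain conditioned on no restart, and cutting it at an independent time $T$ with $\Pr(T>k)=\rho^k$. We regard $\psi,z,y$ as processes of this uncut chain. Define the shift by $(Sa)_0=0$ and $(Sa)_k=a_{k-1}$. For such processes,
$$\langle a,b\rangle=\sum_{k\ge0}\rho^k\,\mathrm E[a_kb_k]=L\,\mathrm E[a_{T-1}b_{T-1}],\qquad\langle Sa,Sb\rangle=\rho\langle a,b\rangle. \tag{7}$$
The conditioning leaves the action probabilities unchanged, so $z$ is still a martingale. Thus $\bar z=0$. Since $z=Sz+S\psi$ is an orthogonal sum, $\|z\|^2=\rho\|z\|^2+\rho\|\psi\|^2$, that is, $\|z\|^2=\rho L\|\psi\|^2$.

Under Assumption 2.3, the terms of both sums in (2) are martingale differences. The sums are orthogonal because
$$\mathrm E[\psi_k(d_k+f(x_k))d_k|x_k]=\sigma^2\mathrm E[\psi_k|x_k]+f(x_k)\mathrm E[\psi_kd_k|x_k]=0 .$$
This proves (3). For $f=0$ the stated ratio is $(1+\rho L\kappa)/(1+\rho L)$, and $1+\rho L=L$. ∎

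## B Proof of Theorem 2.4

For a table, summation by parts shows that $A$ is diagonal, with entries $\mathrm EW(\nu_{T-1}(x))>0$. Therefore
$$y_k=\sum_{x\ne x^*}D_x\frac{W(\nu_k(x))}{\mathrm EW(\nu_{T-1}(x))}. \tag{8}$$

Let $p_x$ be the probability that a cycle visits $x$, let $N_x=\mathrm E\sum_k\mathbb 1\{x_k=x\}$, and put $c(x,x')=N_xP(x'|x)$. Both the row sums and the column sums of $c$ are the numbers $N_x$. Define
$$\chi(x,x')=\mathrm E[\psi_k|x_k=x,x_{k+1}=x']=\partial_\theta\log P(x'|x,\theta).$$
Then $I=\sum c\chi^2$. The rows of $c\chi$ sum to zero, and its column $x'\ne x^*$ sums to $D_{x'}$.

Let $g$ map the states into a space with a positive semidefinite inner product $(\cdot,\cdot)$ and seminorm $|\cdot|$, with $g(x^*)=0$. We have
$$\sum_xD_xg(x)=\sum_{x,x'}c(x,x')\chi(x,x')(g(x')-g(x)).$$
The Cauchy–Schwarz inequality gives
$$\Big|\sum_xD_xg(x)\Big|^2\le I\,\mathcal D(g), \tag{9}$$
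where
$$\mathcal D(g)=\sum_{x,x'}c(x,x')|g(x')-g(x)|^2=2\sum_xN_x\Big(|g(x)|^2-\sum_{x'}P(x'|x)\,(g(x),g(x'))\Big).$$

**Part (i).** Take the inner product $(a,b)=\mathrm E\sum_ks(x_k)a_kb_k$. For $x\ne x^*$, let $g(x)$ be the process $\mathbb 1\{\nu_k(x)\ge1\}/p_x$. Then $y=\sum_xD_xg(x)$ and $|g(x)|^2=v(x)/p_x$.

Let $\alpha(x',x)$ be the probability of reaching $x$ before $x^*$ when starting from $x'$, with $\alpha(x,x)=1$ and $\alpha(x^*,x)=0$. With probability $p_{x'}\alpha(x',x)$ a cycle visits $x'$ and then $x$. From that visit to $x$ onward, both indicators equal one. By the strong Markov property,
$$(g(x),g(x'))\ge\alpha(x',x)\,v(x)/p_x .$$
The probability of returning to $x$ within the cycle is $R_x=\sum_{x'}P(x'|x)\alpha(x',x)$, and $N_x=p_x/(1-R_x)$. Hence
$$\mathcal D(g)\le2\sum_{x\ne x^*}\frac{N_xv(x)}{p_x}(1-R_x)=2\sum_{x\ne x^*}v(x).$$
This cancellation is the one behind Foster's network theorem [6]. Inequality (9) completes the proof.

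**Part (ii), first visit.** Under Assumption 2.2 we have $\chi(x,x^*)=0$. By Jensen's inequality,
$$I\le\mathrm E\sum_k\psi_k^2\,\mathbb 1\{x_{k+1}\ne x^*\}=\rho\|\psi\|^2 .$$
Since $\|y-\bar y\|\le\|y\|$, Lemma 2.3 and (7) show that
$$\mathrm Ey_{T-1}^2\le CI\quad\text{implies}\quad\kappa\le C. \tag{10}$$
Part (i) with $s=1$, for which $v=L$, gives $C=2n$.

For the other bound, let $Q$ be the transition matrix restricted to the states other than $x^*$, and let $G=(\mathrm{Id}-Q)^{-1}$. Write $(a,b)_N=\sum_{x\ne x^*}N_xa(x)b(x)$. The rows of $Q$ sum to $\rho$, so $(Qa)^2\le\rho\,Q(a^2)$ pointwise. Also $N^\top Q\le N^\top$. Thus in this norm $\|Q\|\le\sqrt\rho$ and $\|G\|\le1/(1-\sqrt\rho)\le2L$.

Put $b(x)=D_x/N_x$. Applying Cauchy–Schwarz in each column of $c\chi$ gives $(b,b)_N\le I$. Since $\alpha(x,x')=G(x,x')/G(x',x')$ and $N_{x'}=p_{x'}G(x',x')$,
$$\frac{\Pr(x\text{ and }x'\text{ are visited})}{p_xp_{x'}}\le\frac{\alpha(x,x')}{p_{x'}}+\frac{\alpha(x',x)}{p_x}=\frac{G(x,x')}{N_{x'}}+\frac{G(x',x)}{N_x}.$$
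Squaring (8) now gives $\mathrm Ey_{T-1}^2\le2(|b|,G|b|)_N\le4LI$, and (10) applies.

**Part (ii), every visit.** We use a Dirichlet form estimate of the type introduced in [10]. Here $y_{T-1}=\sum_{j=1}^{T-1}b(x_j)$. Let $g=Gb$, extended by $g(x^*)=0$. Then $\mathcal D(g)=2(b,g)_N$, and
$$\mathrm Ey_{T-1}^2=2(b,g)_N-(b,b)_N\le\mathcal D(g).$$
Since $(b,g)_N=\sum_xD_xg(x)$, inequality (9) reads $\mathcal D(g)^2/4\le I\,\mathcal D(g)$. So $\mathcal D(g)\le4I$, and (10) gives $\kappa\le4$. ∎

## C Proof of Theorem 2.5

Let $\beta(x)=D^\top A^{-1}\phi(x)$. The process $\beta(x_k)$ equals $y-\lambda Sy$. By (1),
$$\mathrm E\sum_ky_k(\beta(x_k)-\beta(x_{k+1}))=\mathrm E\sum_k\psi_k\beta(x_{k+1}).$$
Because $\beta(x_T)=0$, this identity is
$$\langle y-Sy,\ y-\lambda Sy\rangle=\langle S\psi,\ y-\lambda Sy\rangle .$$
By (7), $\|Sy\|^2=\rho\|y\|^2$ and $\langle S\psi,Sy\rangle=\rho\langle\psi,y\rangle=0$. Expanding, we obtain
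$$(1+\rho\lambda)\|y\|^2=\langle y,\ (1+\lambda)Sy+S\psi\rangle\le\|y\|\sqrt{\rho(1+\lambda)^2\|y\|^2+\rho\|\psi\|^2}.$$
Now
$$(1+\rho\lambda)^2-\rho(1+\lambda)^2=(1-\rho)(1-\rho\lambda^2). \tag{11}$$
Hence $(1-\rho\lambda^2)\|y\|^2\le\rho L\|\psi\|^2=\|z\|^2$. Since $\|y-\bar y\|\le\|y\|$, the theorem follows. ∎

## D Proofs for Section 3

**Lemma 3.1.** The expected next reward is $-\rho\tanh^2(\theta/2)$ from every state. This gives $\eta$, and shows that $h=r$ solves Poisson's equation.

At $\theta=0$ we have $\eta''=-\rho/2$ and $d_k=r(x_{k+1})$. The score $\psi_k$ is the spike count minus one. It takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Assumption 2.3 follows with $\sigma^2=\rho$, and
$$\|\psi\|^2=L/2,\qquad\|z\|^2=\rho L^2/2 .$$

The symmetric part of $A$ is positive definite. For tables this was shown in Section B. For TD($\lambda$), take a vector $a\ne0$ and set $t_k=a^\top e_k$. Independence of the features gives $\|t\|>0$, and (7) gives
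$$a^\top Aa=\langle t-St,\ t-\lambda St\rangle\ge(1-\sqrt\rho)(1-\lambda\sqrt\rho)\|t\|^2>0 .$$

Since $w(\theta)$ is constant and $\eta'(0)=0$, differentiating (6) yields $\partial_\theta F=(L\eta'',0,0)$. Thus $\Gamma J$ is block triangular, with diagonal blocks $L\eta''$, $-\Gamma_hA$ and $-\Gamma_\eta L$. It is Hurwitz for all gains.

By (5) and the proof of (3), a combination of the increments with coefficients $(a_\theta,a_w,a_\eta)$ has variance
$$a_\theta^2\,\mathrm E\sum_k\psi_k^2(d_k+f(x_k))^2+\rho\|a_w^\top e+a_\eta\|^2 .$$
The first expectation is positive because, given $x_k$ and $\psi_k\ne0$, the variable $d_k$ takes both values $0$ and $-1$. If the second term vanishes, then $e_0=0$ forces $a_\eta=0$. Then $a_w^\top A=0$, so $a_w=0$. Hence $\Sigma\succ0$.

For the actor only method, $J=\mathrm{diag}(L\eta'',-L)$. The same variance formula holds with $f=r$ and with $a_\theta z$ in place of $a_w^\top e$, so again $\Sigma\succ0$.

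By Theorem 2.2 and (3), the asymptotic variance is
$$\frac{4V}{(\rho L)^2}=2\kappa+\frac4{(L-1)^2}\,\mathrm E\sum_k\psi_k^2(d_k+f(x_k))^2 .$$
The expectation equals $(L-1)/2$ when $f=0$. For the actor only method it is at most $2L$, and $\kappa=1$. The variance is then at most $2+8L/(L-1)^2$, which is below 4 for $L\ge6$. ∎

**Theorem 3.2.** The state with no spikes has $N_x=\ell$ and $D_x=-\ell$. Each labelled state has $N_x=D_x=\ell/q$. The state with one spike has $D_x=0$ and is omitted from the sums below. Put $b_x=D_x/N_x=\pm1$.

At each step the chain restarts with probability $1/L$, and enters a given set $U$ of other states with probability $\sum_{x\in U}N_x/L$. So a cycle avoids $U$ with probability $1/(1+\sum_{x\in U}N_x)$. In particular $p_x=N_x/(1+N_x)$, and (8) becomes
$$y_{T-1}=\sum_xb_x(1+N_x)\mathbb 1\{x\text{ is visited}\}.$$
Its mean is $\bar y=\sum_xD_x=0$. For $x\ne x'$, inclusion–exclusion gives
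$$(1+N_x)(1+N_{x'})\Pr(x\text{ and }x'\text{ are visited})=N_xN_{x'}\Big(1+\frac1{1+N_x+N_{x'}}\Big).$$
For $x=x'$ the left side is $N_x^2+N_x$. Using $\sum_xb_xN_x=0$, we get
$$\mathrm Ey_{T-1}^2=\sum_xN_x+\sum_{x\ne x'}\frac{b_xb_{x'}N_xN_{x'}}{1+N_x+N_{x'}}=2\ell+\frac{(q-1)\ell^2}{q+2\ell}-\frac{2q\ell^2}{q+\ell+q\ell}.$$
Dividing by $\mathrm Ez_{T-1}^2=2\ell$ gives the formula for $\kappa$. Its first term is
$$\frac{(q-1)(L-1)}{8q+4(L-1)},$$
and for $q\ge2$ the denominator is at most $20\max(q-1,L-1)$. This proves the inequality. The comparison of variances follows from Lemma 3.1.

For the every visit table, (8) gives $y=z$. For TD(0) with table features, (1) characterizes $y$ as the unique process of the form $a^\top\phi(x_k)$ for which $y-Sy-S\psi$ is orthogonal to all features. The process $y=S\psi$ has this form. It satisfies the condition because, in the uncut chain, $\psi_{k-2}$ has mean zero and is independent of $x_k$. Thus $\kappa=\rho\|\psi\|^2/\|z\|^2=1/L$. ∎

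**Theorem 3.3.** Let the state record the last spike count. Attach a fresh uniform label with $q$ possible values to count zero, and one with $2q$ possible values to count two. With $L=8q+1$ we have $\ell=(L-1)/4=2q$. The values $D_x$ sum to $-\ell$ over the first group and to $\ell$ over the second, so $\bar y=0$.

For $a=1,2$ define
$$X_{a,q}=\mathrm E\big[W\big(\mathrm{Bin}(T-1,a/(8q))\big)\,\big|\,T\big].$$
By (8),
$$\mathrm E[y_{T-1}|T]=\ell\Big(\frac{X_{1,q}}{\mathrm EX_{1,q}}-\frac{X_{2,q}}{\mathrm EX_{2,q}}\Big).$$

Realize $T-1=\lfloor\tau/\log(1/\rho)\rfloor$, where $\tau$ is a standard exponential variable. Then $(T-1)/(8q)$ tends to $\tau$ and is at most $2\tau$. Since $W$ is 1-Lipschitz, the Poisson limit gives
$$X_{a,q}\to\Psi(a\tau),\qquad\Psi(t)=e^{-t}\sum_{j\ge0}W(j)\frac{t^j}{j!}.$$
The means converge as well, because $0\le X_{a,q}\le2a\tau$. We have $\kappa=\mathrm Ey_{T-1}^2/(2\ell)$, so Jensen's inequality and Fatou's lemma give
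$$\liminf_{q\to\infty}\frac\kappa q\ge\mathrm E\Big(\frac{\Psi(\tau)}{\mathrm E\Psi(\tau)}-\frac{\Psi(2\tau)}{\mathrm E\Psi(2\tau)}\Big)^2 .$$

Suppose that the right side is zero. Then $\Psi(2t)=C\Psi(t)$ for all $t>0$ and some constant $C$. The function $\Psi$ is entire, with $\Psi(0)=0$ and $\Psi'(0)=1$. Comparing Taylor coefficients gives $C=2$ and then $\Psi(t)=t$. Hence $W(j)=j$ for all $j$, contrary to the hypothesis. ∎

**Theorem 3.4.** Set $a=(1+\lambda)/(1+\rho\lambda)$. By (11), $\rho a^2<1$. Define $t_0=0$ and $t_k=at_{k-1}+\psi_{k-1}$, where $\psi$ is the spike count minus one. With $M=\rho\|\psi\|^2$, orthogonality of the scores gives
$$\|t\|^2=\frac M{1-\rho a^2},\qquad\langle t,St\rangle=a\rho\|t\|^2,\qquad\langle S\psi,\ t-\lambda St\rangle=M .$$
It follows that
$$\langle t-St,\ t-\lambda St\rangle=\big(1+\rho\lambda-(1+\lambda)a\rho\big)\|t\|^2=(1+\rho\lambda)M .$$

Fix $H\ge1$. Up to time $H$, let the state record all spike counts of the current cycle. After that, let it record only the reward. The first feature is $r=h$. The second equals $t_k-\lambda t_{k-1}$ for $1\le k\le H$, and zero otherwise. Its eligibility $t^H$ is $t_k$ for $k\le H$, and $\lambda^{k-H}t_H$ afterwards. Consequently
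$$\|t^H-t\|^2\le2\sum_{k>H}\rho^k\mathrm Et_k^2+2L\rho^H\mathrm Et_H^2\longrightarrow0\qquad(H\to\infty).$$

Exchanging the spike counts zero and two preserves the law of the cycle and the first feature. It changes the signs of $\psi$ and of the second feature. Hence $A$ is diagonal, $D_1=0$, $\bar y=0$, and
$$y=\frac{\langle S\psi,\ t^H-\lambda St^H\rangle}{\langle t^H-St^H,\ t^H-\lambda St^H\rangle}\,t^H\longrightarrow\frac t{1+\rho\lambda}$$
in norm. By (11),
$$\|y\|^2\longrightarrow\frac M{(1+\rho\lambda)^2(1-\rho a^2)}=\frac M{(1-\rho)(1-\rho\lambda^2)}=\frac{\|z\|^2}{1-\rho\lambda^2}.$$

For the example with seven states, let the state record the last spike count and a fair sign $\varepsilon$. The sign is drawn on leaving $x^*$ and kept throughout the cycle. Use $\lambda=1$ and the features $r$ and $\psi_{k-1}+\varepsilon/\sqrt2$. The same symmetry applies, with $\varepsilon$ also reversed. Here $A_{22}=L-1$ and $D_2=(L-1)/2$, so
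$$y_k=\tfrac12\big(z_k+\varepsilon k/\sqrt2\big).$$
Since $\mathrm E(T-1)^2=(L-1)(2L-1)$, we obtain $\mathrm Ey_{T-1}^2=L(L-1)/4$. Dividing by $\mathrm Ez_{T-1}^2=(L-1)/2$ gives $\kappa=L/2$. ∎
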